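# How to Simply Prove the Privacy and Accuracy of (β, r)-Anomaly Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asif, Papakonstantinou, and Vaidya (CCS 2019) gave a mechanism that decides whether a record is a (β, r)-anomaly. Their main theorem says that it is sensitively private, and that its error on a non-sensitive record decays exponentially in how far the record is from being sensitive. Their proof estimates shortest paths in two graphs of databases and checks continuity case by case. Is this analysis needed?

We show that it is not. Their mechanism has exactly the distribution obtained by adding geometric noise to one explicit integer score and testing whether the sum is positive. A minimum moves by at most one when each of its arguments does, and this suffices to show that the score has sensitivity one. The theorem follows for the same mechanism and parameters, with a self-contained proof that uses no graph distances. We also include short proofs of their other three theorems, with Pareto optimality understood in its usual sense.

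**CCS CONCEPTS:** Security and privacy; Computing methodologies → Anomaly detection.

**KEYWORDS:** sensitive privacy; anomaly identification; geometric mechanism

## 1 INTRODUCTION

A record is a (β, r)-anomaly when it occurs in a database that has at most β records near it [11]. Reporting an anomaly therefore reveals something about other people's data. Differential privacy [8] limits this leakage at a high price in accuracy, because deleting a single isolated record changes the correct answer. Asif, Papakonstantinou, and Vaidya [3] proposed *sensitive privacy*, which requires the differential privacy guarantee only for records that are normal or nearly so. Their main result, Theorem 4.6 of [3], establishes the privacy and accuracy of an explicit mechanism $U_{\lambda_k}$. We give a simpler proof of that result.

### 1.1 Why is the original proof long?

The error probability of $U_{\lambda_k}$ is set by a piecewise function $\lambda_k$. The proof in [3] compares $\lambda_k$ with the distance to the nearest database on which the answer differs. It has three stages.

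1. Lemma 4.3 computes this distance in the graph used by differential privacy. The formula has four cases, and its continuity is checked over ten pairs of cases.
2. Lemma 4.5 follows shortest paths in the graph used by sensitive privacy, to show that $\lambda_k$ is a lower bound on the distance there. A second case analysis, built on the first, gives the continuity of $\lambda_k$.
3. Theorem 4.1 turns these properties into bounds on ratios of probabilities.

### 1.2 How do we shorten it?

We merge the true answer and $\lambda_k$ into a single integer, equal to $\lambda_k$ when the answer is 1 and to $1-\lambda_k$ when it is 0. This score has a simpler formula than $\lambda_k$ has. It is one minimum when the queried record is present and another when it is absent. The boundaries between normal and anomalous, and between sensitive and non-sensitive, no longer need separate treatment.

Consequently, continuity is immediate when any record other than the queried one is added. Adding the queried record takes a short substitution. Nothing is left to prove about distances, because the sign of the score already carries the answer. Finally, the error probabilities of $U_{\lambda_k}$ are the tails of a geometric distribution, so the usual argument for additive noise gives privacy.

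The complete proof is in Appendices A.1–A.3. It invokes no result of [3] or of any other work.

## 2 PRELIMINARIES AND NOTATION

We use the setting of [3]. Throughout, $\varepsilon>0$ and $r\ge0$ are real, and the record counts $\beta,k\ge1$ are integers. We write $q=e^{-\varepsilon}$ and $t^+=\max(t,0)$.

**Database:** Let $\mathcal X$ be a set of records with a distance function $d$, of which we use only that $d(i,i)=0$. The set of databases is $\mathcal D=\{x\in\mathbb N^{\mathcal X}:\|x\|_1<\infty\}$, where $x_j\ge 0$ counts the copies of $j$ in $x$.

**Anomalies:** Put $B_x(i,r)=\sum_{j:d(i,j)\le r}x_j$. A record $i$ with $x_i\ge1$ is a *(β, r)-anomaly* in $x$ if $B_x(i,r)\le\beta$, and is *normal* in $x$ otherwise. An absent record is neither.

**Anomaly identification query (AIQ):** A query $(i,g)$ fixes a record $i$ and asks for the *label* $g(i,x)$, which is 1 if $i$ is an anomaly in $x$ and 0 otherwise. For a (β, r)-AIQ, we call
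$$a=x_i,\qquad m=\beta+1-B_x(i,r)$$
the *coordinates* of $x$. Thus $g(i,x)=1$ exactly when $a\ge1$ and $m\ge1$, and $i$ is normal exactly when $a\ge1$ and $m\le0$.

## 3 SENSITIVE PRIVACY

**Definition 3.1 (sensitive record [3]).** A record is *$k$-sensitive* for $x$ if it is normal in some database $y$ with $\|x-y\|_1\le k$.

The *neighborhood graph* $\mathbb G$ joins two databases when one arises from the other by adding a single record. The *$k$-sensitive neighborhood graph* $G_S$ keeps such an edge when the added record is $k$-sensitive for at least one of its endpoints.

**Definition 3.2 (sensitive privacy [3]).** A mechanism $M$ on $\mathcal D$ is *$(\varepsilon,k)$-sensitively private* (SP) if
$$P(M(x)\in R)\le e^{\varepsilon}P(M(y)\in R)$$
for all neighbors $x,y$ in $G_S$ and all sets $R$ of outputs.

With $\mathbb G$ in place of $G_S$, this is $\varepsilon$-differential privacy (DP). A real function on $\mathcal D$ is *$\alpha$-Lipschitz* if it changes by at most $\alpha$ along every edge of $G_S$.

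The following observation is Lemma A.2 of [3]. We repeat its short argument in Appendix A.1.

**Claim 1.** *For (β, r)-anomalies, a record $i$ is $k$-sensitive for $x$ if and only if $m\le k$.*

## 4 PRIVACY MECHANISM CONSTRUCTIONS

### 4.1 SP-mechanism for (β, r)-AIQ

**Construction 1 ($U_\lambda$ [3]).** Given a function $\lambda\ge1$ and an input $x$, output the wrong label $1-g(i,x)$ with probability
$$\frac{e^{-\varepsilon(\lambda(i,x)-1)}}{1+e^{\varepsilon}}=\frac{q^{\lambda(i,x)}}{1+q},$$
and output $g(i,x)$ otherwise.

In coordinates, the functions defined by equations (2) and (3) of [3] are
$$
\Delta(i,x)=\begin{cases}
1 & a=0,\ m\ge2\\
3-m & a=0,\ m\le1\\
\min(a,m) & a\ge1,\ m\ge1\\
1-m & a\ge1,\ m\le0
\end{cases}\tag{1}
$$
and
$$
\lambda_k(i,x)=\begin{cases}
\Delta(i,x) & m\le k\\
m+\min(0,a-k) & m>k.
\end{cases}\tag{2}
$$
We treat these as formulas and assume nothing about them.

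**Theorem 4.1 (main theorem; Theorem 4.6 of [3]).** *For every (β, r)-AIQ $(i,g)$, the mechanism $U_{\lambda_k}$ is $(\varepsilon,k)$-SP. Whenever $i$ is not $k$-sensitive for $x$,*
$$P\big(U_{\lambda_k}(x)\ne g(i,x)\big)\le e^{-\varepsilon|\beta+1-k-B_x(i,r)|}.$$

Our proof rests on the integer score
$$
s(x)=\begin{cases}
\min\big(m,\ a+(m-k)^+\big) & a\ge1\\
\min\big(m-2,\ 0,\ k+1-m\big) & a=0.
\end{cases}\tag{3}
$$

**Lemma 4.2.** *For every (β, r)-AIQ $(i,g)$:*

*(a) $\lambda_k(i,x)$ is a positive integer, and $s(x)$ equals $\lambda_k(i,x)$ if $g(i,x)=1$ and $1-\lambda_k(i,x)$ if $g(i,x)=0$;*

*(b) $s$ is 1-Lipschitz.*

The two lines of (3) drift apart only when $m>k$, and in that region $G_S$ has no edge between them. This is where the relaxation of differential privacy is used. The lemma is proved in Appendix A.2.

**Construction 2 ($V$).**

1. Input $x\in\mathcal D$.
2. Draw an integer $Z$ with $P(Z=z)=\frac{1-q}{1+q}\,q^{|z|}$.
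3. Return 1 if $s(x)+Z\ge1$, and 0 otherwise.

Part (a) of the lemma shows that $V$ has the same output distribution as $U_{\lambda_k}$, and part (b) shows that $V$ is private. Appendix A.3 gives the details and completes the proof of Theorem 4.1.

### 4.2 Optimal DP-mechanism for (β, r)-AIQ

The rest of Section 4 is not needed for the main theorem. For $G\in\{\mathbb G,G_S\}$, let $\Delta_G(i,x)$ be the distance in $G$ from $x$ to the nearest database with the opposite label. This is the *minimum discrepant distance* of [3]. The two lemmas on which the original proof rests now follow as by-products.

**Corollary 4.3 (Lemmas 4.3 and 4.5 of [3]).** *For every (β, r)-AIQ, $\lambda_k$ is 1-Lipschitz and $\lambda_k\le\Delta_{G_S}$. Moreover, $\Delta=\Delta_{\mathbb G}$, and $\Delta$ changes by at most one along every edge of $\mathbb G$.*

**Theorem 4.4 (Theorem 4.4 of [3]).** *For every (β, r)-AIQ, $U_\Delta$ is $\varepsilon$-DP and Pareto optimal: an $\varepsilon$-DP mechanism $M:\mathcal D\to\{0,1\}$ that is at least as accurate as $U_\Delta$ on every database is exactly as accurate on every database.*

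This is the form of optimality proved in Appendix A.6 of [3]. The wording in its Section 4.1.1 asks that $U_\Delta$ be at least as accurate as every DP mechanism on every input. That cannot hold literally, since a constant mechanism is always correct on some inputs. Our proofs are in Appendix A.4.

### 4.3 Constructions for an arbitrary anomaly definition

For completeness, we also prove the two general theorems of [3]. Here $g$ and the meaning of "normal" come from any definition of anomaly. The proofs, in Appendix A.5, are condensed versions of the original arguments.

**Theorem 4.5 (Theorem 4.1 of [3]).** *If $\lambda$ is real-valued and 1-Lipschitz, with $1\le\lambda\le\Delta_{G_S}$, then $U_\lambda$ is $(\varepsilon,k)$-SP.*

**Theorem 4.6 (compiler; Theorem 4.7 of [3]).** *Let $M:\mathcal D\to\{0,1\}$ be $\varepsilon/2$-DP, with error $p(x)=P(M(x)\ne g(i,x))$. Suppose $M$ is valid, meaning that*
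$$1-e^{-\varepsilon/2}p(x)\le e^{\varepsilon}(1-p(y))\tag{4}$$
*for all neighbors $x,y$ in $\mathbb G$ with the same label. Let $\delta$ be 2-Lipschitz, with $0\le\delta\le\Delta_{G_S}-\Delta_{\mathbb G}$. Then the binary mechanism whose error on $x$ is $p(x)e^{-\varepsilon\delta(i,x)/4}$ is $(\varepsilon,k)$-SP.*

## 5 RELATED WORK

The privacy notion, the mechanism $U_{\lambda_k}$, and all four theorems above are due to Asif, Papakonstantinou, and Vaidya [3]. They also note that the label depends only on $x_i$ and $B_x(i,r)$. Sensitive privacy is developed further in [2, 4, 5], whose full texts we were unable to consult. The only earlier proof of the main theorem known to us is the one in [3].

Adding noise calibrated to sensitivity is due to Dwork, McSherry, Nissim, and Smith [8], and Blowfish privacy [10] applies it to restricted neighbor relations. The geometric mechanism is due to Ghosh, Roughgarden, and Sundararajan [9], whose Example 2.2 already thresholds its output. Using the distance to a change of answer as a low-sensitivity statistic appears in [1, 7, 12].

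The closest work in method is by D'Oliveira, Médard, and Sadeghi [6], extended in [13]. They map a graph of databases to a line by signed distance to the boundary between the labels, and pull back an optimal mechanism from the line. Our score is a map to a line in their sense, and the optimality in Theorem 4.4 is in keeping with their results.

Those results start from the graph distance, or from a map already known to be Lipschitz, so they leave the analysis of formula (2) to be done. Indeed, $\lambda_k$ need not equal the distance. Take $\beta=5$, $k=4$, and a database of two copies of $i$. Then $\lambda_k=2$. The only way to change the label in two steps is to delete both copies, and the second deletion is not an edge of $G_S$.

Our contribution is formula (3) and the direct proof that it is 1-Lipschitz, which replace the distance computations and continuity checks of [3].

## 6 KEY TAKEAWAYS AND CONCLUSION

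The mechanism of [3] for (β, r)-anomalies is a thresholded geometric mechanism. Its score is easy to analyze because it is signed, which lets the pieces of $\lambda_k$ combine into minima. Privacy then depends on a single fact about the sensitive neighborhood graph: an edge that adds the queried record ends at a database with $m\le k$. The statements about graph distance, formerly the main ingredients of the proof, become its consequences.

## A APPENDIX

### A.1 Proof of Claim 1

If $m\le k$, adding $k$ copies of $i$ makes $i$ present and lowers $m$ to at most 0, so $i$ becomes normal. If $m>k$, any $k$ or fewer additions and deletions leave $m$ positive, so $i$ does not become normal. □

### A.2 Proof of Lemma 4.2

(a) Substituting into (1), (2), and (3), with $k\ge1$, gives the following table. The statement holds in each row.

| $a$ | $m$ | $g$ | $\lambda_k$ | $s$ |
|---|---|---|---|---|
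| $a\ge1$ | $m\le0$ | 0 | $1-m$ | $m$ |
| $a\ge1$ | $1\le m\le k$ | 1 | $\min(m,a)$ | $\min(m,a)$ |
| $a\ge1$ | $m>k$ | 1 | $\min(m,a+m-k)$ | $\min(m,a+m-k)$ |
| $a=0$ | $m\le1$ | 0 | $3-m$ | $m-2$ |
| $a=0$ | $2\le m\le k$ | 0 | $1$ | $0$ |
| $a=0$ | $m>k$ | 0 | $m-k$ | $k+1-m$ |

(b) Let $x,y$ be neighbors in $G_S$, where $y$ is $x$ with one copy of $j$ added.

If $j\ne i$, then $a$ is unchanged and $m$ changes by at most one. The same line of (3) applies to $x$ and $y$. Each argument of its minimum changes by at most one, and hence so does $s$.

If $j=i$, let $(a,m)$ be the coordinates of $y$, so that those of $x$ are $(a-1,m+1)$. Since $i$ is $k$-sensitive for $x$ or $y$, Claim 1 gives $m\le k$. Therefore
$$
s(y)=\min(m,a),\qquad
s(x)=\begin{cases}
\min(m-1,\ a-1) & a=1\\
\min\big(m+1,\ a-1+(m+1-k)^+\big) & a\ge2.
\end{cases}
$$
As $(m+1-k)^+\in\{0,1\}$, corresponding arguments again differ by at most one. □

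### A.3 Proof of Theorem 4.1

Fix $x$ and write $n=\lambda_k(i,x)$. By Lemma 4.2(a), if $g(i,x)=1$ then $V$ errs exactly when $Z\le-n$, and if $g(i,x)=0$ then $V$ errs exactly when $Z\ge n$. Both events have probability
$$\frac{1-q}{1+q}\sum_{z\ge n}q^z=\frac{q^n}{1+q}.$$
So $V(x)$ and $U_{\lambda_k}(x)$ have the same distribution.

*Privacy.* For neighbors $x,y$ in $G_S$ and any integer $z$, Lemma 4.2(b) gives
$$\frac{P(s(x)+Z=z)}{P(s(y)+Z=z)}=q^{|z-s(x)|-|z-s(y)|}\le e^{\varepsilon}.$$
Summing over $z\ge1$ and over $z\le0$ gives $P(V(x)=b)\le e^\varepsilon P(V(y)=b)$ for $b=1$ and $b=0$, respectively.

*Accuracy.* If $i$ is not $k$-sensitive for $x$, then $m>k$ by Claim 1. By (2),
$$n\ge m-k=|\beta+1-k-B_x(i,r)|,$$
and the error probability is at most $q^n=e^{-\varepsilon n}$. □

### A.4 Proofs of Corollary 4.3 and Theorem 4.4

*Proof of Corollary 4.3.* By Lemma 4.2, $\lambda_k=\max(s,1-s)$, which is 1-Lipschitz. If $x$ and $y$ have opposite labels, every path between them in $G_S$ has length at least
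$$|s(x)-s(y)|=\lambda_k(i,x)+\lambda_k(i,y)-1\ge\lambda_k(i,x).$$
Hence $\lambda_k\le\Delta_{G_S}$.

Now take $k=\beta+1$. Then $m\le k$ for every record and database, so $G_S=\mathbb G$ and $\lambda_k=\Delta$. It remains only to change the label of $x$ in $\Delta(i,x)$ steps. If the label is 1, delete all $a$ copies of $i$ or add $m$ copies, whichever is fewer. If the label is 0, add $i$ if it is absent. Then delete records within distance $r$ of $i$, keeping a copy of $i$, until at most $\beta$ remain. This takes $1-m$ steps if $a\ge1$ and $1+(2-m)^+$ steps if $a=0$, in agreement with (1). □

*Proof of Theorem 4.4.* Privacy is the case $k=\beta+1$ of Theorem 4.1. Let $M$ be $\varepsilon$-DP and at least as accurate as $U_\Delta$ everywhere. Given $x$, put $n=\Delta(i,x)$ and $b=1-g(i,x)$. By Corollary 4.3, some $y$ with label $b$ lies $n$ steps from $x$ in $\mathbb G$. Applying differential privacy at each step,
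$$P(M(x)=b)\ge q^nP(M(y)=b)\ge q^nP(U_\Delta(y)=b)\ge\frac{q^n}{1+q},$$
where the last inequality uses $\Delta(i,y)\ge1$. The right side is the error of $U_\Delta$ on $x$, so $M$ is no more accurate there. □

### A.5 Proofs of Theorems 4.5 and 4.6

Let $x,y$ be neighbors in $G_S$. If their labels differ, then $\Delta_{G_S}=\Delta_{\mathbb G}=1$ at both.

*Proof of Theorem 4.5.* If the labels differ, then $\lambda=1$ at both databases. Each output then has probability $q/(1+q)$ or $1/(1+q)$, and these are within a factor $e^\varepsilon$. If the labels agree, let $t\le t'$ be the two error probabilities. Since $\lambda\ge1$, we have $t'\le1/2$, and so $t(1-t)\le t'(1-t')$. Together with the Lipschitz condition, this gives
$$1\le\frac{1-t}{1-t'}\le\frac{t'}{t}\le e^{\varepsilon},$$
which covers both outputs in both directions. □

*Proof of Theorem 4.6.* If the labels differ, then $\delta=0$ at both databases, so the new mechanism agrees with $M$ there. Suppose the labels agree. Put $u(z)=e^{-\varepsilon\delta(i,z)/4}\le1$, and let $t=pu$ be the new error. Each of $p$ and $u$ changes by a factor of at most $e^{\varepsilon/2}$ between $x$ and $y$, so $t(x)\le e^\varepsilon t(y)$. Also, by (4),
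$$e^\varepsilon t(y)-t(x)\le u(y)\big(e^\varepsilon p(y)-e^{-\varepsilon/2}p(x)\big)\le u(y)(e^\varepsilon-1)\le e^\varepsilon-1.$$
This rearranges to $1-t(x)\le e^\varepsilon(1-t(y))$. □
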